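# The Non-Signaling Capacity of the Cognitive Interference Channel with a Common Cognitive Message and the Limits of Two-Party Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer bound of Rini and Huppert for the cognitive interference channel with a common cognitive message is tight for semi-deterministic channels, but not in general. We ask what resource the terminals lack when it is not tight. For every discrete memoryless or Gaussian channel, we show that the bound is exactly the capacity region with non-signaling assistance. One box shared by the cognitive transmitter and the two receivers suffices.

We then give these three terminals any number of two-party boxes, used adaptively. Here we assume that, given the primary input, the primary output is less noisy than the cognitive output, which means $|b|\ge1$ in the Gaussian case. All such boxes together are then worth no more than one box held by the cognitive pair. They reach a point on the upper boundary of the outer bound only if an unassisted code does. Under the same assumption, we find their capacity region in single-letter form for discrete channels with a noiseless primary link, and in closed form for the Gaussian channel with a silent primary transmitter. On the degraded Gaussian channel with $|b|>1$, three-party assistance is strictly better than two-party assistance at every positive cognitive rate.

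**Index Terms:** cognitive interference channel, common message, non-signaling assistance, multipartite nonlocality, capacity region.

## I. Introduction

In the cognitive interference channel (CIFC) [3], two transmitter/receiver pairs share a medium and the cognitive transmitter knows both messages. Rini and Huppert [1], [2] introduced the variant with a common cognitive message (CIFC-CCM), in which the primary receiver must decode the cognitive message too. They proved an outer bound with no auxiliary random variable. They achieved it for semi-deterministic channels and in the "very strong interference" and "primary decodes cognitive" regimes. They also noted that the CIFC and the CIFC-CCM are equivalent in "strong interference". The bound is not always tight: it already fails for the Gaussian channel with $|b|>1$ and a silent primary transmitter [4, Sec. III-B].

Is there a resource, incapable of carrying information by itself, that makes this bound the capacity region of every channel? If so, who has to share it? We study these questions for non-signaling correlations, or "boxes" [5], a class that includes everything obtainable from shared entanglement.

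Boxes do not increase point-to-point capacity [6]. They do not enlarge the capacity region of a broadcast channel when only the receivers share them [7]. The work closest to ours is that of Yao and Jafar, who consider broadcast channels with private messages. They showed that a box between the transmitter and one receiver is as good as giving that receiver the other message [8]. They also showed that a box shared by all terminals achieves Sato's outer bound [9].

The two-party method of [8] replaces the message by a random index, from which only the holder of the box can recover it. This is harmless for a private message. A common message, however, must also be recovered by the other receiver. We show that a three-party box overcomes this obstacle and that, on some channels, no network of two-party boxes does. It is known that some multipartite correlations cannot be assembled from two-party ones [10]–[12]. Here that distinction appears in a Shannon capacity region. We know of no earlier capacity converse that tells arbitrary adaptive use of two-party boxes apart from full assistance.

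*Paper organization and contributions*

- **Sec. II: we define the channel and the forms of assistance.**
- **Sec. III: we show that the outer bound of [1] is the non-signaling capacity region**, using an explicit three-party box.
- **Sec. IV: we derive outer and inner bounds for pairwise assistance** under a less noisy condition. The main step shows that each box output seen by the encoder can be credited to only one receiver.
- **Sec. V: we characterize the pairwise-assisted capacity region under that condition.** The formula is multi-letter in general and single-letter for a noiseless primary link. Pairwise assistance makes the outer bound tight only when it was tight already.
- **Sec. VI: we separate the two forms of assistance on the degraded Gaussian channel with $|b|>1$.** We also show that the common message causes the separation.
- **Sec. VII: we conclude.**

## II. Channel Model

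The messages $W_1$ and $W_2$ are independent and uniform, with rates $R_1$ and $R_2$. Encoder 1 knows $W=(W_1,W_2)$ and encoder 2 knows $W_2$. The channel $P_{Y_1,Y_2|X_1,X_2}$ is memoryless and is used $N$ times. Receiver 1 forms an estimate $\hat W^{(1)}$ of $W_1$, and receiver 2 forms an estimate $\hat W^{(2)}$ of $W$. Capacity regions are closures of the sets of rates achievable with vanishing average error probability.

We write $X=(X_1,X_2)$ and use boldface for sequences of length $N$. Logarithms are in base 2, and $\mathsf C(x)=\log(1+x)$.

The channel either has finite alphabets or is the Gaussian channel

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=|b|X_1+X_2+Z_2. \tag{1}$$

Here $Z_k\sim\mathcal N_{\mathbb C}(0,1)$, and every codeword satisfies $\|\mathbf X_k\|^2\le NP_k$.

The outer bound of [1, Sec. III], denoted $\mathcal R_{\rm o}$, is the union over $P_{X_1,X_2}$ of the regions

$$R_1\le \min_{k\in\{1,2\}} I(X_1;Y_k|X_2),\qquad R_1+R_2\le I(X;Y_2). \tag{2}$$

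In the Gaussian case, all such unions are subject to the power constraints. By memorylessness and concavity, the $N$-letter version of (2), divided by $N$, is contained in $\mathcal R_{\rm o}$. The *upper boundary* of $\mathcal R_{\rm o}$ consists of its points at which $R_2$ is largest for the given $R_1$.

A *box* is a conditional distribution with one input and one output for each holder, all in finite sets. It must be non-signaling: after summing over any one holder's output, the result does not depend on that holder's input. The *data* of a terminal are the messages it knows or the sequence it receives. We compare three capacity regions.

- **No assistance, $\mathcal C_0$.**
- **Non-signaling assistance, $\mathcal C_{\rm NS}$.** The four terminals share a box. Each chooses its box input from its data. It then chooses its codeword or estimate from its data and its box output.
- **Pairwise assistance, $\mathcal C_{\rm pair}$.** Each pair among encoder 1, receiver 1 and receiver 2 shares any finite number of independent two-party boxes. A terminal queries each of its boxes once. It chooses the next box and its input from its data and the outputs it has seen so far. Encoder 2 holds no box, so the cognitive encoder still knows the primary codeword.

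The boxes may depend on $N$. Shared and local randomness are allowed throughout. In a converse we fix them to a value whose error probability is at most the average.

In the pairwise model, the probability of all the box outputs, given the terminals' data, is the product of the probabilities $P_e(o,o'|i,i')$ of the individual boxes $e$. We use the following consequence.

*Elimination rule.* Summing over the outputs of a terminal's remaining queries replaces each box concerned by its marginal at the other end.

To see this, write $P_e(o,o'|i,i')=P_e(o'|i')P_e(o|o',i,i')$. The first factors do not depend on the terminal's choices, and the second factors sum to one over its decision tree. In particular, a network of two-party boxes is itself non-signaling, so $\mathcal C_0\subseteq\mathcal C_{\rm pair}\subseteq\mathcal C_{\rm NS}$.

Our results on $\mathcal C_{\rm pair}$ assume the less noisy condition

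$$I(U;Y_1|X_2)\le I(U;Y_2|X_2)\quad\text{for all }P_{U,X_1,X_2}. \tag{3}$$

Taking $U=X_1$ gives the "strong interference" condition of [1]. For the channel (1), condition (3) holds when $|b|\ge1$. Replacing $Y_{1i}$ by $Y_{2i}$ one coordinate at a time, and applying (3) conditionally on the other coordinates, gives

$$I(U;\mathbf Y_1|\mathbf X_2)\le I(U;\mathbf Y_2|\mathbf X_2)\quad\text{whenever }U-\mathbf X-(\mathbf Y_1,\mathbf Y_2). \tag{4}$$

## III. Capacity with Non-Signaling Assistance

**Theorem 1. The Non-Signaling Capacity of the CIFC-CCM.** *For every discrete memoryless or Gaussian CIFC-CCM, $\mathcal C_{\rm NS}=\mathcal R_{\rm o}$. The region is achieved with one box shared by encoder 1 and the two receivers.*

*Proof.* For the converse we use the hypothesis-testing argument of [6]. Consider a code with error probability $\epsilon$, and fix $k\in\{1,2\}$. Compare the true law of $(W,\mathbf X,\mathbf Y_k,\hat W^{(k)})$ with the law obtained by running the same code while drawing $\mathbf Y_k$ from $P_{\mathbf Y_k|\mathbf X_2}$. The divergence between the two laws is $I(\mathbf X_1;\mathbf Y_k|\mathbf X_2)$.

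In the second experiment $\mathbf X_1$ is unused and can be summed out. Since encoder 1 cannot signal through the box, the estimate is then independent of $W_1$. It identifies $W_1$ with probability $2^{-NR_1}$. Data processing gives

$$(1-\epsilon)NR_1-1\le I(\mathbf X_1;\mathbf Y_k|\mathbf X_2).$$

Drawing $\mathbf Y_2$ from its marginal, independently of both inputs, gives in the same way

$$(1-\epsilon)N(R_1+R_2)-1\le I(\mathbf X;\mathbf Y_2).$$

Hence $\mathcal C_{\rm NS}\subseteq\mathcal R_{\rm o}$.

For achievability, suppose first that a genie gives $W_2$ to receiver 1. Superposition coding, with cloud centers $\mathbf x_2(w_2)$ and satellites $\mathbf x_1(j,w_2)$, then achieves (2). Take such a code with $L=2M+1$ values of $j$. We turn it into an assisted code with $M$ cognitive messages, no genie, and no larger error probability.

Let $\phi(\mathbf y_1,w_2)$ be the genie-aided estimate of $j$. The box has these inputs:

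- Encoder 1 inputs $(w_1,w_2)$.
- Receiver 1 inputs the table $\phi(\mathbf y_1,\cdot)$. Write $j_1$ for its entry at $w_2$.
- Receiver 2 decodes as in the original code and inputs its estimate $j_2$ of $j$.

Their respective outputs are $J\in[1:L]$ and $A,B\in[1:M]$. Let $\delta$ be the point mass at $w_1$ and let $u$ be uniform on $[1:M]$. Define the distributions

$$\nu=\frac{Lu-\delta}{L-1},\qquad q(m,m')=\frac{\mathbb 1\{m=m'\}}{2M}+\frac1{2M^2}.$$

Set $\mu^k_j=\delta$ if $j=j_k$, and $\mu^k_j=\nu$ otherwise. Put $D=\{j_1,j_2\}$. The output $J$ is uniform, and given $J=j$ the pair $(A,B)$ has law

$$\mu_j^1\otimes\mu_j^2\quad\text{if }j\in D,\qquad\qquad \lambda=\frac{Lq-\sum_{i\in D}\mu_i^1\otimes\mu_i^2}{L-|D|}\quad\text{if }j\notin D. \tag{5}$$

We check that $\lambda\ge0$. If $j_1=j_2$, the subtracted measure is $\delta\otimes\delta$. Otherwise it is $\delta\otimes\nu+\nu\otimes\delta$. Both cases are covered by

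$$Lq(w_1,w_1)=\frac{(2M+1)(M+1)}{2M^2}\ge\max\{1,2\nu(w_1)\},$$

$$Lq(w_1,m)=Lq(m,w_1)=\frac{2M+1}{2M^2}=\nu(m)\qquad(m\ne w_1),$$

where $\nu(w_1)=(M+1)/(2M^2)$. Both marginals of $q$ equal $u$, and $Lu=\delta+(L-1)\nu$. Hence both marginals of $\lambda$ equal $\nu$.

The three non-signaling conditions follow:

- The law of $(A,B)$ is $q$, whatever the inputs.
- The law of $(J,A)$ is $\mu^1_j(\cdot)/L$, which does not involve the input of receiver 2.
- The law of $(J,B)$ is $\mu^2_j(\cdot)/L$, which does not involve the input of receiver 1.

The encoders send $\mathbf x_1(J,W_2)$ and $\mathbf x_2(W_2)$. The receivers use $A$ and $B$ as their estimates of $W_1$, and receiver 2 keeps its original estimate of $W_2$. The pair $(J,W_2)$ is uniform. Whenever the original code makes no error on it, $j_1=j_2=J$, and (5) gives $A=B=W_1$. ∎

**Remark 2.** It follows that no box, and hence no shared entanglement, enlarges the capacity region in any regime where [1] achieves $\mathcal R_{\rm o}$. This includes every semi-deterministic channel.

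## IV. Outer and Inner Bounds for Pairwise Assistance

Fix a pairwise-assisted code. Let $O_1,\dots,O_n$ be the box outputs seen by encoder 1, in order, and let $T_t=(W,O_1,\dots,O_t)$. Then $T_n$ determines $\mathbf X$. Let $E_t\in\{1,2\}$ name the receiver holding the other end of the box queried at step $t$. This is a function of $T_{t-1}$. Define

$$\Gamma_k=\sum_{t=1}^n\ \sum_{\tau:\,E_t(\tau)=k}\Pr[T_{t-1}=\tau]\;I(O_t;\mathbf Y_k|T_{t-1}=\tau).$$

Each query contributes to only one of $\Gamma_1$ and $\Gamma_2$. The next lemma bounds what a receiver learns from its boxes beyond what it learns from the channel output alone.

**Lemma 3. Each Query Serves One Receiver.** *For every channel, every pairwise-assisted code and $k\in\{1,2\}$,*

$$I(W;\hat W^{(k)}|\mathbf Y_k)\le\Gamma_k. \tag{6}$$

*Proof.* Disconnect receiver $k$ from the channel and run it on a fixed sequence $\mathbf y$. Let $G_t(\cdot|T_t,\mathbf y)$ be the law of its estimate given $T_t$ in this experiment.

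Apply the elimination rule to the other receiver, and then to the queries of encoder 1 after step $t$. This shows that $G_t$ depends on $T_t$ only through the inputs and outputs of those boxes already queried that are shared with receiver $k$. Consequently, $G_0$ does not depend on $W$, and $G_t=G_{t-1}$ when $E_t\ne k$. The rule also shows that the law of $T_n$ does not depend on $\mathbf y$.

Now let $F_t(\cdot|T_t,\mathbf y)$ be the law of $\hat W^{(k)}$ given $T_t$ and $\mathbf Y_k=\mathbf y$ in the actual operation of the code. Set

$$\Phi_t=\mathbb E\,D\big(F_t(\cdot|T_t,\mathbf Y_k)\,\big\|\,G_t(\cdot|T_t,\mathbf Y_k)\big).$$

Since $T_n$ determines the channel input, $F_n=G_n$ and $\Phi_n=0$. Since $G_0$ does not depend on $W$, we have $\Phi_0\ge I(W;\hat W^{(k)}|\mathbf Y_k)$.

Fix $T_{t-1}=\tau$ and $\mathbf y$. Let $p(o)$ be the law of $O_t$ given $\tau$, and let $p(o|\mathbf y)$ be its law given $\tau$ and $\mathbf Y_k=\mathbf y$. Write $F_t^o$ and $G_t^o$ for the two laws at $T_t=(\tau,o)$. Then

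$$F_{t-1}=\sum_o p(o|\mathbf y)F_t^o,\qquad G_{t-1}=\sum_o p(o)G_t^o .$$

The chain rule and data processing give

$$D(F_{t-1}\|G_{t-1})\le D\big(p(\cdot|\mathbf y)\|p\big)+\sum_o p(o|\mathbf y)D(F_t^o\|G_t^o).$$

If $E_t(\tau)\ne k$, every $G_t^o$ equals $G_{t-1}$. Convexity then gives the same inequality without the first term on the right.

Averaged over $\mathbf Y_k$ given $\tau$, that first term equals $I(O_t;\mathbf Y_k|T_{t-1}=\tau)$. Averaging over $\tau$ and iterating from $t=n$ down to $t=1$ yields $\Phi_0\le\Gamma_k$. ∎

**Theorem 4. An Outer Bound for Pairwise Assistance.** *Assume (3). Consider pairwise-assisted codes of rates $(R_1,R_2)$ with vanishing error probability, and put $r_N=H(W_1|\mathbf Y_1)/N\in[0,R_1]$. There is a sequence $\delta_N\to0$ such that*

$$
\begin{aligned}
Nr_N&\le I(\mathbf X_1;\mathbf Y_1|W_1,\mathbf X_2)+N\delta_N, &&\text{(7a)}\\
N(R_1-r_N)&= I(W_1;\mathbf Y_1), &&\text{(7b)}\\
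N(R_1+r_N)&\le I(\mathbf X_1;\mathbf Y_2|\mathbf X_2)+N\delta_N, &&\text{(7c)}\\
N(R_2+r_N)&\le I(\mathbf X;\mathbf Y_2|W_1)+N\delta_N, &&\text{(7d)}\\
N(R_1+R_2+r_N)&\le I(\mathbf X;\mathbf Y_2)+N\delta_N. &&\text{(7e)}
\end{aligned}
$$

*Proof.* Equation (7b) restates the definition of $r_N$. By Fano's inequality and Lemma 3,

$$Nr_N\le\Gamma_1+N\delta_N/2,\qquad H(W|\mathbf Y_2)\le\Gamma_2+N\delta_N/2 .$$

The chain rule gives $\Gamma_1\le I(\mathbf X;\mathbf Y_1|W)$. Since $\mathbf X_2$ is a function of $W_2$, this is at most $I(\mathbf X_1;\mathbf Y_1|W_1,\mathbf X_2)$, which proves (7a).

Given $T_{t-1}=\tau$, the sequence $\mathbf X_2$ is fixed. By (4), replacing $\mathbf Y_1$ by $\mathbf Y_2$ cannot decrease any term of $\Gamma_1$. Therefore

$$\Gamma_1+\Gamma_2\le\sum_t I(O_t;\mathbf Y_2|T_{t-1})=I(\mathbf X;\mathbf Y_2|W),$$

and so

$$H(W|\mathbf Y_2)+Nr_N\le I(\mathbf X;\mathbf Y_2|W)+N\delta_N .$$

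For any function $S$ of $W$, we have $H(W|S)\le I(W;\mathbf Y_2|S)+H(W|\mathbf Y_2)$. Hence

$$H(W|S)+Nr_N\le I(\mathbf X;\mathbf Y_2|S)+N\delta_N .$$

Taking $S=W_2$, $S=W_1$ and $S$ constant gives (7c), (7d) and (7e). For the first of these we also use $I(\mathbf X;\mathbf Y_2|W_2)\le I(\mathbf X_1;\mathbf Y_2|\mathbf X_2)$. ∎

For the inner bound we add one layer to the scheme of [1]. The layer carries a random index produced by a box. By the device of Yao and Jafar [8], it delivers a hash of the pre-coded message to the cognitive receiver.

**Theorem 5. An Inner Bound with One Two-Party Box.** *Assume (3). Let $\mathcal R_{\rm in}$ be the closure of the set of nonnegative pairs $(R_1,R_2)$ satisfying*

$$
\begin{aligned}
\rho&\le I(X_1;Y_1|V,U,X_2), &&\text{(8a)}\\
R_1-\rho&\le I(U;Y_1|V)-I(U;X_2|V), &&\text{(8b)}\\
R_1+\rho&\le I(X_1;Y_2|V,X_2), &&\text{(8c)}\\
R_2+\rho&\le I(V;Y_1)+I(X;Y_2|V,U)+I(U;X_2|V), &&\text{(8d)}\\
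R_1+R_2+\rho&\le I(V;Y_1)+I(X;Y_2|V), &&\text{(8e)}\\
R_1+R_2+\rho&\le I(X;Y_2) &&\text{(8f)}
\end{aligned}
$$

*for some $P_{V,U,X_1,X_2}$ and some $\rho\in[0,R_1]$. Then $\mathcal R_{\rm in}$ is achievable with one box shared by encoder 1 and receiver 1. If $\rho=0$, no box is needed.*

*Proof.* The case $R_1=0$ is point-to-point coding, so let $R_1>0$. Replace $(R_1,R_2,\rho)$ by $(R_1-2\eta,(R_2-\eta)^+,(\rho-\eta)^+)$ for a small $\eta>0$. Every condition needed below is then strict, or concerns an index of rate zero and is vacuous.

*Codebook.* Put $\iota=I(U;X_2|V)$. Split $W_2$ into parts of rates $R_{2c}=\min\{R_2,I(V;Y_1)\}$ and $R_{2p}=R_2-R_{2c}$. Generate the following at random:

- codewords $\mathbf v(w_{2c})$;
- superposed on these, codewords $\mathbf x_2(w_{2c},w_{2p})$ and $\mathbf u(w_{2c},w_1,l)$, where $l$ has rate $\iota+\eta/2$;
- superposed on all three, codewords $\mathbf x_1(s,j)$, where $s=(w_{2c},w_{2p},w_1,l)$, $j\in\mathbb Z_L$ and $L=\lceil2^{N\rho}\rceil$;
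- independent uniform hash values $c(w_{2c},w_1,l)\in\mathbb Z_L$.

Encoder 1 chooses $l$ so that $(\mathbf v,\mathbf u,\mathbf x_2)$ is jointly typical. By the covering lemma [14], this succeeds with high probability.

*Box.* Let $\phi(\mathbf y_1,s)$ be the typicality decoder for $j$ when $s$ is known. It is reliable by (8a). Encoder 1 inputs $s$ and its hash value $c$, and receiver 1 inputs the table $\phi(\mathbf y_1,\cdot)$. Their respective outputs are

$$J\ \text{uniform on }\mathbb Z_L,\qquad \hat c=c+\phi(\mathbf y_1,s)-J. \tag{9}$$

Each output is uniform for all inputs, so this is a box. Encoder 1 sends $\mathbf x_1(s,J)$. Then $\hat c=c$ with high probability.

*Receiver 1.* It looks for the unique triple $(w_{2c},w_1,l)$ that has hash $\hat c$ and whose codewords $(\mathbf v,\mathbf u)$ are jointly typical with $\mathbf Y_1$. The hash table is independent of the codewords, of $s$ and of $\mathbf Y_1$. A wrong triple therefore has the correct hash with probability $1/L$. Decoding succeeds if

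$$R_1+\iota+\eta/2-\rho<I(U;Y_1|V),\qquad R_{2c}+R_1+\iota+\eta/2-\rho<I(V,U;Y_1).$$

Both conditions follow from (8b).

*Receiver 2.* It decodes $(s,J)$ by joint typicality. This is the primary decoder of [2, Th. 4.1], with $J$ in place of the top-layer message $W_{2pb}$ and with $U_{2pb}=X_1$. The conditions for its success, from [2, eq. (12)], are

$$
\begin{aligned}
\rho&<I(X_1;Y_2|V,U,X_2),\\
R_1+\rho+\eta/2&<I(X_1;Y_2|V,X_2),\\
R_{2p}+\rho&<I(X;Y_2|V,U)+\iota,\\
R_1+R_{2p}+\rho+\eta/2&<I(X;Y_2|V),\\
R_1+R_2+\rho+\eta/2&<I(X;Y_2).
\end{aligned}
$$

The first follows from (8a) and (3), and the others from (8c)–(8f). The third and fourth are needed only when $R_{2p}>0$, in which case $R_{2p}=R_2-I(V;Y_1)$. The Gaussian case follows by the usual discretization [14]. ∎

**Remark 6.** Adding (8b) and (8e) gives

$$2R_1+R_2\le I(V,U;Y_1)+I(X;Y_2|V)-I(U;X_2|V).$$

This is the $2R_1+R_2$ constraint in the inner bound of [1]. The box relaxes the binning constraint on $R_1$ but leaves this one in place. In the code that achieves Th. 9 below, it holds with equality along the entire upper boundary.

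## V. Capacity with Pairwise Assistance

Let $\mathcal R_{\rm in}^{(N)}$ be the region of Th. 5 for $N$ channel uses taken as one letter. By (4), that theorem applies to this extended channel.

**Theorem 7. Pairwise Assistance and the Outer Bound.** *Assume (3).*

*(i) $\mathcal C_{\rm pair}$ is the closure of $\bigcup_N\frac1N\mathcal R_{\rm in}^{(N)}$. It is achieved with one box shared by encoder 1 and receiver 1.*

*(ii) For every $(R_1,R_2)\in\mathcal C_{\rm pair}$, there is $\rho\in[0,R_1]$ such that*

$$(R_1-\rho,\ R_2+\rho)\in\mathcal C_0\qquad\text{and}\qquad(R_1,\ R_2+\rho)\in\mathcal R_{\rm o}. \tag{10}$$

*(iii) A point on the upper boundary of $\mathcal R_{\rm o}$ lies in $\mathcal C_{\rm pair}$ if and only if it lies in $\mathcal C_0$. In particular, $\mathcal C_{\rm pair}=\mathcal C_{\rm NS}$ if and only if $\mathcal C_0=\mathcal C_{\rm NS}$.*

*Proof.* Take codes as in Th. 4 and put

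$$R_1'=(R_1-\delta_N)^+,\qquad R_2'=(R_2-\delta_N)^+,\qquad\rho'=(r_N-\delta_N)^+.$$

Then $0\le R_1'-\rho'\le R_1-r_N$. For nonnegative numbers $x_i$ we have $\sum_i(x_i-\delta_N)^+\le(\sum_ix_i-\delta_N)^+$. Hence the primed triple satisfies (7) without the terms $N\delta_N$, and with "$\le$" in (7b).

Since $W_1$ is independent of $\mathbf X_2$, these are the constraints (8) for the $N$-letter channel, with $V$ constant and $U=W_1$. Together with Th. 5, this proves (i).

The triple $(R_1'-\rho',R_2'+\rho',0)$ satisfies the same constraints. By the last statement of Th. 5, $(R_1'-\rho',R_2'+\rho')\in\mathcal C_0$. Next, (7a), (7b) and the independence of $W_1$ and $\mathbf X_2$ give

$$NR_1'\le I(W_1;\mathbf Y_1|\mathbf X_2)+I(\mathbf X_1;\mathbf Y_1|W_1,\mathbf X_2)=I(\mathbf X_1;\mathbf Y_1|\mathbf X_2). \tag{11}$$

With (7c) and (7e), this shows that $(R_1',R_2'+\rho')\in\mathcal R_{\rm o}$. Both regions are closed, so a convergent subsequence of $\rho'$ gives (10). The same compactness argument extends (10) to limits of achievable pairs. This proves (ii).

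On the upper boundary of $\mathcal R_{\rm o}$, the second condition in (10) forces $\rho=0$. The first then places the point in $\mathcal C_0$. Every point of $\mathcal R_{\rm o}$ lies below a point of its upper boundary, so the rest of (iii) follows from Th. 1. ∎

By (10), each bit that pairwise boxes move from the primary rate to the cognitive rate requires one bit of slack in the outer bound.

We next remove the limit over $N$ when the primary link is noiseless. The choice of auxiliary variables follows the treatment of the cognitive Z-interference channel by Liu, Marić, Goldsmith and Shamai [13].

**Theorem 8. Pairwise-Assisted Capacity with a Noiseless Primary Link.** *Suppose that the alphabets are finite, that (3) holds, and that $X_2$ is a function of $Y_2$. Then $\mathcal C_{\rm pair}=\mathcal R_{\rm in}$.*

*Proof.* Achievability is Th. 5. For the converse we single-letterize (7). Put $V_i=(X_2^{i-1},Y_{1,i+1}^N)$. Since $I(W_1;\mathbf X_2)=0$, the Csiszár sum identity [14] gives

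$$I(W_1;\mathbf Y_1)=\sum_i\big[I(W_1;Y_{1i}|V_i)-I(W_1;X_{2i}|V_i)\big]. \tag{12}$$

The same identity gives

$$
\begin{aligned}
H(\mathbf X_2)&=\sum_i\big[H(X_{2i}|V_i)+I(X_2^{i-1};Y_{1i}|Y_{1,i+1}^N)\big]\\
&\le\sum_i\big[H(X_{2i}|V_i)+I(V_i;Y_{1i})\big].
\end{aligned}\tag{13}
$$

Let $S$ be either $W_1$ or a constant. For $k\in\{1,2\}$,

$$
\begin{aligned}
I(\mathbf X_1;\mathbf Y_k|\mathbf X_2,S)&=\sum_i\big[H(Y_{ki}|Y_{k,i+1}^N,\mathbf X_2,S)-H(Y_{ki}|X_{1i},X_{2i})\big]\\
&\le\sum_i\big[H(Y_{ki}|Y_{1,i+1}^N,\mathbf X_2,S)-H(Y_{ki}|X_{1i},X_{2i})\big]\\
&\le\sum_i I(X_{1i};Y_{ki}|V_i,S,X_{2i}).
\end{aligned}\tag{14}
$$

For $k=2$, the first inequality is (4) on the coordinates $i+1,\dots,N$, with auxiliary variable $Y_{2i}$, conditionally on $(\mathbf X_2,S)$. Finally, since $X_2$ is a function of $Y_2$,

$$I(\mathbf X;\mathbf Y_2|S)=H(\mathbf X_2)+I(\mathbf X_1;\mathbf Y_2|\mathbf X_2,S). \tag{15}$$

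Let $Q$ be a uniform time index, and set $V=(Q,V_Q)$ and $U=W_1$. We check (8) for the primed triple from the proof of Th. 7.

- Constraints (8a) and (8c) follow from (7a), (7c) and (14).
- Constraint (8b) follows from (7b) and (12).
- Constraint (8f) follows from (7e).
- Constraints (8d) and (8e) follow from (7d), (7e) and (13)–(15), together with the identities

$$H(X_2|V)+I(X_1;Y_2|V,U,X_2)=I(U;X_2|V)+I(X;Y_2|V,U),$$

$$H(X_2|V)+I(X_1;Y_2|V,X_2)=I(X;Y_2|V).$$

Letting $N\to\infty$ completes the proof. ∎

With $X_2$ constant, Th. 8 covers every less noisy discrete broadcast channel with a common message and a private message for the stronger receiver.

## VI. The Degraded Gaussian Channel

When $a|b|=1$ and $|b|>1$, the cognitive output in (1) is a degraded version of the primary output. This is the situation that motivated the model in [1]. Write $\beta=|b|^2$ and

$$P_\alpha^{\rm rx}=P_1+a^2P_2+2a\sqrt{(1-\alpha)P_1P_2}.$$

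By [1, Sec. III], $\mathcal R_{\rm o}$ is the union over $\alpha\in[0,1]$ of the regions $R_1\le\mathsf C(\alpha P_1)$, $R_1+R_2\le\mathsf C(\beta P_\alpha^{\rm rx})$.

**Theorem 9. Pairwise Assistance on the Degraded Gaussian CIFC-CCM.** *Let $a|b|=1$ and $\beta>1$. Every point of $\mathcal C_{\rm pair}$ satisfies, for some $\alpha\in[0,1]$,*

$$R_1\le\mathsf C(\alpha P_1),\qquad R_1+R_2\le\mathsf C(\beta P_\alpha^{\rm rx})-\mathsf C\!\left(\frac{(1-1/\beta)(2^{R_1}-1)}{1+P_\alpha^{\rm rx}}\right). \tag{16}$$

*Hence no point with $R_1>0$ on the upper boundary of $\mathcal C_{\rm NS}$ belongs to $\mathcal C_{\rm pair}$. If $P_2=0$, in which case $a$ is irrelevant, then (16) with $\alpha=1$ is exactly $\mathcal C_{\rm pair}$.*

*Proof.* Take codes as in Th. 4. Let $\sqrt{1-\alpha}$ be the modulus of the correlation coefficient of the inputs, computed from their time-averaged second moments. Take $\alpha=1$ if an input vanishes, and abbreviate $P=P_\alpha^{\rm rx}$.

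The Gaussian maximum-entropy bound and (11) give $R_1\le\mathsf C(\alpha P_1)+\delta_N$. The same bound gives $I(\mathbf X;\mathbf Y_1)\le N\mathsf C(P)$ and $I(\mathbf X;\mathbf Y_2)\le N\mathsf C(\beta P)$.

Define $K\ge0$ by $I(\mathbf X;\mathbf Y_1|W_1)=N\mathsf C(K)$. Given the inputs, $\mathbf Y_1$ is distributed as $\mathbf Y_2/|b|$ plus independent Gaussian noise of variance $1-1/\beta$. As in Bergmans' converse [15], the chain rule and the conditional entropy power inequality give

$$I(W_1;\mathbf Y_1)\le N[\mathsf C(P)-\mathsf C(K)],\qquad I(\mathbf X;\mathbf Y_2|W_1)\le N\mathsf C(\beta K).$$

Adding (7b) to (7d), and then to (7e), we obtain

$$R_1+R_2-\delta_N\le\mathsf C(P)-\mathsf C(K)+\mathsf C(\beta K),$$

$$R_1+R_2-\delta_N\le\mathsf C(P)-\mathsf C(K)+\mathsf C(\beta P)-R_1 .$$

On $K>-1/\beta$, the first right-hand side increases in $K$ and the second decreases. They meet at the point $K^*$ defined by $\mathsf C(\beta K^*)=\mathsf C(\beta P)-R_1$. Their common value there is $\mathsf C(\beta P)-\rho^*$, where

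$$\rho^*=R_1-\mathsf C(P)+\mathsf C(K^*)=\log\frac{1+\beta P+(\beta-1)2^{R_1}}{\beta(1+P)}.$$

This is the term subtracted in (16). Taking a subsequence along which $\alpha$ converges proves the bound. Since $\rho^*>0$ whenever $R_1>0$, the second claim follows from Th. 1.

Now let $P_2=0$, so that $P=P_1$, and take a nonnegative pair satisfying (16) with $\alpha=1$. Then $0\le K^*\le P_1$. In Th. 5 choose $V$ constant, $\rho=\rho^*$ and $X_1=U+X'$, where $U\sim\mathcal N_{\mathbb C}(0,P_1-K^*)$ and $X'\sim\mathcal N_{\mathbb C}(0,K^*)$ are independent.

We have $0\le\rho^*\le R_1$. Constraint (8a) reads $R_1\le\mathsf C(P_1)$, and (8b) holds with equality. Each of (8d)–(8f) reads $R_1+R_2+\rho^*\le\mathsf C(\beta P_1)$, which is (16) and implies (8c). ∎

For $P_2=0$, $P_1>0$ and $\beta>1$, the three capacity regions are therefore distinct. At $R_1=\mathsf C(P_1)$ the largest primary rates are as follows; the first row is from [15].

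| Assistance | Largest $R_2$ | Value for $\beta=P_1=4$ |
|---|---|---|
| None | $0$ | $0$ |
| Any network of two-party boxes | $\log\dfrac{1+\beta P_1}{1+(2-1/\beta)P_1}$ | $1.09$ bits |
| One three-party box | $\log\dfrac{1+\beta P_1}{1+P_1}$ | $1.77$ bits |

**Corollary 10. The Common Message Causes the Separation.** *If receiver 2 needs only $W_2$, then one box shared by encoder 1 and receiver 1 achieves all of $\mathcal R_{\rm o}$. Hence, for $a|b|=1$, $|b|>1$ and $P_1>0$, the CIFC and the CIFC-CCM have different capacity regions under pairwise assistance, although their unassisted regions coincide.*

*Proof.* The first claim is the argument of [8]. Take the genie-aided code from the proof of Th. 1, and use the box (9) with $s=w_2$ and $c=w_1$. Receiver 1 recovers $W_1$. Receiver 2 decodes $(J,W_2)$ and discards $J$.

By Th. 9, the CIFC-CCM does not achieve $\mathcal R_{\rm o}$ with pairwise assistance. The unassisted regions coincide because the channel is in "strong interference" [1, Sec. III]. ∎

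## VII. Conclusion

The outer bound of Rini and Huppert is the non-signaling capacity region of every discrete memoryless or Gaussian CIFC-CCM. Under the less noisy condition (3), either the bound is tight without assistance, or no network of two-party boxes among the cognitive transmitter and the receivers makes it tight. Under that condition we determined the pairwise-assisted region in single-letter form for a noiseless primary link, and in closed form for the Gaussian channel with a silent primary transmitter.

For the other channels satisfying (3), including Gaussian channels with $P_2>0$, our general formula for the pairwise-assisted region is multi-letter. We have not characterized that region when (3) fails or when the primary transmitter also holds two-party boxes. We do not claim that the boxes used here can be realized with entanglement.
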